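\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Convergence of Adaptive Stochastic Gradient Descents on Manifolds via Bump Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Yang, Xu and Wu on adaptive stochastic gradient descents on manifolds. Replacing the squared norm of the gradient by a bump function lying below it removes the need to compare gradients at consecutive iterates.
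\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

\subsection{Adaptive Learning Rates in $\R^n$ and on Manifolds}
Suppose that a function $F:\R^n\to\R$ is to be minimized using unbiased random estimates $g_t$ of $\nabla F(x_t)$. Li and Orabona \cite{LO19} studied the iteration
\begin{equation}\label{eq-euclidean}
x_{t+1}=x_t-\eta_t g_t,\qquad \eta_t=\frac{\alpha}{(\beta+\sum_{s<t}\|g_s\|^2)^{\frac12+\ve}},
\end{equation}
with $\alpha,\beta>0$ and $0<\ve\le\frac12$. Under global Lipschitz conditions and a bound on the noise, they showed that $\nabla F(x_t)\to0$ almost surely. Yang, Xu and Wu \cite[Theorem 2.7]{YXW25} extended this result to Riemannian manifolds, with a retraction in place of addition, and with local conditions and a confinement in place of the global conditions.

Both proofs have two halves. The first shows that, almost surely,
\begin{equation}\label{eq-two-series}
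\sum_{t=0}^\infty\eta_t=\infty\qquad\text{and}\qquad\sum_{t=0}^\infty\eta_t\|\nabla F(x_t)\|^2<\infty.
\end{equation}
This gives only $\liminf_t\|\nabla F(x_t)\|=0$. The second half obtains the full limit from a lemma on sequences (\cite[Proposition 2]{AIS98}, \cite[Lemma A.5]{Mai13}), which requires the estimate
\begin{equation}\label{eq-comparison}
\big|\,\|\nabla F(x_{t+1})\|^2-\|\nabla F(x_t)\|^2\,\big|\le \mathrm{const}\cdot\eta_t.
\end{equation}
On a manifold these two gradients lie in different tangent spaces, and \eqref{eq-comparison} is the main difficulty in \cite{YXW25}. It is proved there through the dependence of solutions of differential equations on parameters, the differentiability of parallel transport along retraction curves, matrix estimates in moving orthonormal frames, and a covering argument \cite[2.11--2.15]{YXW25}.

Wu \cite[Theorem 2.5]{Wu26} has since allowed the probability space to vary with $t$, again following the arguments of \cite{LO19}. For deterministic learning rates, convergence on manifolds goes back to Bonnabel \cite{Bon13}, who assumes that $F$ is $C^3$ and expands $\|\nabla F\|^2$ to second order.

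\subsection{Overview and Main Contributions}
We prove \cite[Theorem 2.7]{YXW25}, restated as Theorem \ref{thm-main} with the same hypotheses and conclusions, without any estimate like \eqref{eq-comparison}. The proof rests on three observations.
\begin{enumerate}
\item If $\nabla F(p)\neq0$, then some smooth bump function $\varphi$ satisfies $0\le\varphi\le\|\nabla F\|^2$ and $\varphi(p)>0$. To exclude $p$ as a limit point, it suffices to show that $\varphi(x_t)\to0$.
\item The series $\sum\eta_t\varphi(x_t)$ converges by \eqref{eq-two-series}. Since $\varphi$ is smooth by our own choice, the bound $|\varphi(x_{t+1})-\varphi(x_t)|\le\mathrm{const}\cdot\eta_t$ is just the Mean Value Theorem.
\item Telescoping $\varphi(x_t)^2$ then bounds it by a multiple of the tail of that series.
\end{enumerate}
Thus the second half of the proof needs no regularity of $\nabla F$ beyond continuity. We use no connection, parallel transport, differential equation or Riemannian distance, no martingale convergence theorem, and no lemma from the papers above.

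The contribution of this note is the first observation and its use here. The other ingredients are known. The third observation reproves the case we need of the lemma of \cite{AIS98,Mai13}. It is a discrete form of the device of integrating the derivative of a power, familiar from variants of Barb\u{a}lat's lemma \cite{Tao97,FW16}. It is also classical in $\R^n$ that uniform continuity of the gradient can suffice to pass from a lower limit to a limit, for instance for trust region methods \cite{Mor83}.

\section{The Convergence Theorem}\label{sec-theorem}

\subsection{Relevant Concepts}
Throughout, $M$ is a finite-dimensional Riemannian manifold and $(\Omega,\mu)$ is a probability space. We omit base points from norms and inner products. The last two definitions below are from \cite{YXW25}, which builds on \cite{XYW25}.

\begin{definition}[{\cite[Definition 4.1.1]{AMS08}}]\label{def-retraction}
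A $C^1$ map $R:TM\to M$ is a \emph{retraction} if each restriction $R_x=R|_{T_xM}$ sends $\mathbf 0$ to $x$ and has the identity of $T_xM$ as its differential at $\mathbf 0$.
\end{definition}

By the Chain Rule, $\nabla(h\circ R_x)(\mathbf 0)=\nabla h(x)$ for every differentiable $h:M\to\R$.

\begin{definition}\label{def-lipschitz}
A \emph{random function} is a map $f:M\times\Omega\to\R$ that is measurable in its second variable. It is \emph{locally bounded} if it is bounded on $K\times\Omega$ whenever $K\subset M$ is compact.

Suppose that each $f(\cdot,\omega)$ is differentiable. Write $\nabla_Mf(x,\omega)$ for its gradient at $x$, and put $f_{x,\omega}=f(R_x(\cdot),\omega):T_xM\to\R$. We say that $f$ has \emph{locally $R$-Lipschitz gradient} if, for each compact $K\subset M$ and each $r>0$, some constant $C_{K,r}>0$ satisfies
\begin{equation}\label{eq-lipschitz}
\|\nabla f_{x,\omega}(\bv)-\nabla f_{x,\omega}(\mathbf 0)\|\le C_{K,r}\|\bv\|
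\qquad(x\in K,\ \bv\in T_xM,\ \|\bv\|\le r,\ \omega\in\Omega).
\end{equation}
\end{definition}

\begin{definition}\label{def-confinement}
Let $R$ be $C^2$ and let $\kappa>0$. A $C^2$ function $\rho:M\to\R$ with compact sublevel sets is a \emph{$\kappa$-confinement} of $f$, with levels $\rho_0<\rho_1$, if the following hold for all $x\in M$, $\omega\in\Omega$ and $s\in[0,\kappa]$, where $g=\nabla_Mf(x,\omega)$:
\begin{align}
\rho(R_x(-sg))&\le\rho_1 &&\text{if }\rho(x)\le\rho_0,\label{eq-confinement-1}\\
\langle\nabla\rho(x),g\rangle&\ge\frac\kappa2\,\big|\Hess(\rho\circ R_x)|_{-sg}(g,g)\big| &&\text{if }\rho_0\le\rho(x)\le\rho_1.\label{eq-confinement-2}
\end{align}
Here $\Hess$ is the ordinary Hessian on the inner product space $T_xM$.
\end{definition}

\subsection{The Theorem and Its Proof}

\begin{theorem}[{Yang, Xu and Wu \cite[Theorem 2.7]{YXW25}}]\label{thm-main}
Suppose that:
\begin{enumerate}
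\item $R$ is a $C^2$ retraction on $M$.
\item The random function $f$ is differentiable in $x$ and has locally $R$-Lipschitz gradient, and both $f$ and $\|\nabla_Mf\|$ are locally bounded. Its mean is $F(x)=\int_\Omega f(x,\omega)\,d\mu$.
\item $\rho$ is a $\kappa$-confinement of $f$ with levels $\rho_0<\rho_1$, and $x_0$ is a given point of the compact set $K_1=\{x\in M\mid\rho(x)\le\rho_1\}$.
\item The samples $\omega_0,\omega_1,\dots$ are independent, each with law $\mu$.
\item The constants $\alpha,\beta>0$ and $0<\ve\le\frac12$ satisfy $\alpha/\beta^{\frac12+\ve}\le\kappa$.
\end{enumerate}
For $t\ge0$, put
\begin{equation}\label{eq-iteration}
g_t=\nabla_Mf(x_t,\omega_t),\qquad S_t=\beta+\sum_{s=0}^{t-1}\|g_s\|^2,\qquad
\eta_t=\frac{\alpha}{S_t^{\frac12+\ve}},\qquad x_{t+1}=R_{x_t}(-\eta_tg_t).
\end{equation}
Then:
\begin{itemize}
\item Every $x_t$ lies in $K_1$, so $\{x_t\}$ has a convergent subsequence.
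\item Almost surely, $\|\nabla F(x_t)\|\to0$.
\item Almost surely, all limit points of $\{x_t\}$ are stationary points of $F$.
\end{itemize}
\end{theorem}

Note that $0<\eta_t\le\eta_0\le\kappa$. Fix a bound $G>0$ for $\|\nabla_Mf\|$ on $K_1\times\Omega$, and consider the compact set
\[
B=\{(x,\bv)\in TM\mid x\in K_1,\ \|\bv\|\le\kappa G\}.
\]
The first three lemmas establish \eqref{eq-two-series} by the standard arguments of \cite{LO19,YXW25}, in a shortened form. The new argument begins with Lemma \ref{lemma-minorant}.

\begin{lemma}\label{lemma-confined}
For all $t\ge0$ we have $x_t\in K_1$. Hence $\|g_t\|\le G$ and $(x_t,-\eta_tg_t)\in B$.
\end{lemma}

\begin{proof}
We have $x_0\in K_1$. Suppose that $x_t\in K_1$. If $\rho(x_t)\le\rho_0$, then $x_{t+1}\in K_1$ by \eqref{eq-confinement-1}. Otherwise, apply Taylor's Theorem to $s\mapsto\rho(R_{x_t}(-sg_t))$. For some $s\in[0,\eta_t]$,
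\[
\rho(x_{t+1})=\rho(x_t)-\eta_t\Big(\langle\nabla\rho(x_t),g_t\rangle-\frac{\eta_t}{2}\Hess(\rho\circ R_{x_t})|_{-sg_t}(g_t,g_t)\Big).
\]
The bracket is non-negative by \eqref{eq-confinement-2}, so $\rho(x_{t+1})\le\rho(x_t)\le\rho_1$.
\end{proof}

\begin{lemma}\label{lemma-descent}
The function $F$ is $C^1$, and $\nabla F(x)=\int_\Omega\nabla_Mf(x,\omega)\,d\mu$. With $C=C_{K_1,\kappa G}$,
\begin{equation}\label{eq-descent}
F(R_x(\bv))\le F(x)+\langle\nabla F(x),\bv\rangle+C\|\bv\|^2\qquad\text{for all }(x,\bv)\in B.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in M$. By the Inverse Function Theorem, $R_x$ has a $C^1$ local inverse sending $x$ to $\mathbf 0$, and $f(\cdot,\omega)=f_{x,\omega}\circ R_x^{-1}$ near $x$. By \eqref{eq-lipschitz} with $K=\{x\}$, the gradient $\nabla f_{x,\omega}$ is continuous at $\mathbf 0$, so $\nabla_Mf(\cdot,\omega)$ is continuous at $x$. Thus each $f(\cdot,\omega)$ is $C^1$. Since $f$ and $\|\nabla_Mf\|$ are locally bounded, the first assertion follows by dominated convergence.

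For $(x,\bv)\in B$ and $\omega\in\Omega$, the Mean Value Theorem and \eqref{eq-lipschitz} give, for some $\theta\in[0,1]$,
\[
f(R_x(\bv),\omega)-f(x,\omega)-\langle\nabla_Mf(x,\omega),\bv\rangle
=\langle\nabla f_{x,\omega}(\theta\bv)-\nabla f_{x,\omega}(\mathbf 0),\bv\rangle\le C\|\bv\|^2.
\]
Integrating the left-hand side over $\Omega$ yields \eqref{eq-descent}.
\end{proof}

Being continuous in $x$ and measurable in $\omega$, the map $\nabla_Mf$ is jointly measurable. So $x_t$ and $\eta_t$ are measurable functions of $\omega_0,\dots,\omega_{t-1}$.

\begin{lemma}\label{lemma-series}
Almost surely, \eqref{eq-two-series} holds.
\end{lemma}

\begin{proof}
The series $\sum\eta_t$ diverges because $S_t\le\beta+tG^2$ and $\frac12+\ve\le1$.

Put $q=1+G^2/\beta$. Then $S_{t+1}\le qS_t$, so $1/S_t\le q/u$ for $u\in[S_t,S_{t+1}]$. Therefore
\[
\sum_{t=0}^\infty\eta_t^2\|g_t\|^2=\alpha^2\sum_{t=0}^\infty\frac{S_{t+1}-S_t}{S_t^{1+2\ve}}
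\le\alpha^2\int_\beta^\infty\Big(\frac qu\Big)^{1+2\ve}du=:A<\infty.
\]
Summing \eqref{eq-descent} at the points $(x_t,-\eta_tg_t)$ gives, for every $T$,
\[
\sum_{t=0}^{T}\eta_t\langle\nabla F(x_t),g_t\rangle\le F(x_0)-\min_{K_1}F+CA.
\]
The right-hand side is a deterministic constant. Each summand on the left is bounded and has the same expectation as $\eta_t\|\nabla F(x_t)\|^2$, by Lemma \ref{lemma-descent} and the independence of $\omega_t$ from $(x_t,\eta_t)$. By monotone convergence, $\sum_{t=0}^\infty\eta_t\|\nabla F(x_t)\|^2$ has finite expectation, and so it is finite almost surely.
\end{proof}

From now on, fix an outcome for which \eqref{eq-two-series} holds. The rest of the proof is deterministic, so the functions $\varphi$ below may depend on this outcome.

\begin{lemma}\label{lemma-minorant}
If $\varphi:M\to\R$ is smooth and $0\le\varphi\le\|\nabla F\|^2$, then $\varphi(x_t)\to0$.
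\end{lemma}

\begin{proof}
Write $b_t=\varphi(x_t)\ge0$. By \eqref{eq-two-series}, $\sum\eta_tb_t$ converges while $\sum\eta_t$ diverges, so $\liminf_tb_t=0$.

Since $\varphi\circ R$ is $C^1$ on $TM$, the function $(x,\bv)\mapsto\|\nabla(\varphi\circ R_x)(\bv)\|$ is bounded by some $L$ on the compact set $B$. The Mean Value Theorem on the segment from $\mathbf 0$ to $-\eta_tg_t$ in $T_{x_t}M$ gives $|b_t-b_{t+1}|\le LG\eta_t$. Hence
\[
b_t^2-b_{t+1}^2=2b_t(b_t-b_{t+1})-(b_t-b_{t+1})^2\le2LG\,\eta_tb_t.
\]
Sum over $s\le t<T$, and let $T\to\infty$ along a subsequence on which $b_T\to0$. This gives
\[
b_s^2\le2LG\sum_{t=s}^\infty\eta_tb_t,
\]
and the right-hand side tends to $0$ as $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The first conclusion is Lemma \ref{lemma-confined}.

Let $p\in M$ satisfy $\nabla F(p)\ne0$, and put $c=\frac12\|\nabla F(p)\|^2>0$. Since $\nabla F$ is continuous, $U=\{x\in M\mid\|\nabla F(x)\|^2>c\}$ is an open neighborhood of $p$. Take a smooth bump function $\varphi:M\to[0,c]$ that equals $c$ at $p$ and vanishes outside $U$. Then $0\le\varphi\le\|\nabla F\|^2$, so $\varphi(x_t)\to0$ by Lemma \ref{lemma-minorant}. As $\varphi(p)>0$, no subsequence of $\{x_t\}$ converges to $p$. This proves the third conclusion.

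Finally, $K_1$ is compact, so every subsequence of $\{x_t\}$ has a further subsequence that converges. Its limit is stationary, so $\|\nabla F(x_t)\|\to0$ along it by continuity. This proves the second conclusion.
\end{proof}

\begin{remark}\label{remark-scope}
The second derivatives of $R$ enter only through the confinement, in Lemma \ref{lemma-confined}. If the iterates are already known to lie in a fixed compact set, as when $M$ is compact, one may take that set as $K_1$ and put $\kappa=\eta_0$. The proof then applies to $C^1$ retractions.

Also, Lemma \ref{lemma-series} and what follows it use $f$ only through four facts: $F$ is $C^1$, inequality \eqref{eq-descent} holds, $\|g_t\|\le G$, and $g_t$ has conditional mean $\nabla F(x_t)$ given the earlier samples. So the same argument gives the convergence of the gradients in \cite[Theorem 2.5]{Wu26}.
\end{remark}

\begin{thebibliography}{YXW25}

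\bibitem[AIS98]{AIS98}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov.
\newblock On the projected subgradient method for nonsmooth convex optimization in a Hilbert space.
\newblock {\em Math. Programming}, 81(1):23--35, 1998.

\bibitem[AMS08]{AMS08}
P.-A. Absil, R.~Mahony, and R.~Sepulchre.
\newblock {\em Optimization Algorithms on Matrix Manifolds}.
\newblock Princeton University Press, 2008.

\bibitem[Bon13]{Bon13}
Silv\`ere Bonnabel.
\newblock Stochastic gradient descent on Riemannian manifolds.
\newblock {\em IEEE Trans. Automat. Control}, 58(9):2217--2229, 2013. arXiv:1111.5280.

\bibitem[FW16]{FW16}
B\'alint Farkas and Sven-Ake Wegner.
\newblock Variations on Barb\u{a}lat's lemma.
\newblock {\em Amer. Math. Monthly}, 123(8):825--830, 2016. arXiv:1411.1611.

\bibitem[LO19]{LO19}
Xiaoyu Li and Francesco Orabona.
\newblock On the convergence of stochastic gradient descent with adaptive stepsizes.
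\newblock In {\em AISTATS 2019}, volume~89 of {\em Proceedings of Machine Learning Research}, pages 983--992, 2019.

\bibitem[Mai13]{Mai13}
Julien Mairal.
\newblock Stochastic majorization-minimization algorithms for large-scale optimization.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~26, 2013.

\bibitem[Mor83]{Mor83}
Jorge~J. Mor\'e.
\newblock Recent developments in algorithms and software for trust region methods.
\newblock In {\em Mathematical Programming: The State of the Art}, pages 258--287. Springer, 1983.

\bibitem[Tao97]{Tao97}
Gang Tao.
\newblock A simple alternative to the Barb\u{a}lat lemma.
\newblock {\em IEEE Trans. Automat. Control}, 42(5):698, 1997.

\bibitem[Wu26]{Wu26}
Hao Wu.
\newblock Convergence of Riemannian stochastic gradient descents: varying batch sizes and nonstandard batch forming, 2026.
\newblock arXiv:2604.06350.

\bibitem[XYW25]{XYW25}
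Conglong Xu, Peiqi Yang, and Hao Wu.
\newblock Weighted low-rank approximation via stochastic gradient descent on manifolds, 2025.
\newblock arXiv:2502.14174.

\bibitem[YXW25]{YXW25}
Peiqi Yang, Conglong Xu, and Hao Wu.
\newblock Adaptive stochastic gradient descents on manifolds with an application on weighted low-rank approximation, 2025.
\newblock arXiv:2503.11833.

\end{thebibliography}

\end{document}
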